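\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Layer-Wise Local Quasi-Convexity\\
for Generalized ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The training method DANTE of Sinha et al.\ is based on the result that the
squared error of a one-hidden-layer generalized ReLU network is strictly
locally quasi-convex in each layer. We give a short, self-contained proof of
this result, with the original constants and any number of outputs. The
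output-layer statement is obtained by summing one inequality between real
numbers, which also yields a better constant and removes the bounds on the
weights. The hidden-layer statement takes one line, because its parameter
$\kappa$ is positive only when the tolerance exceeds every possible value of
the error. An example with two samples shows that no choice of $\kappa$ extends
that statement to all tolerances. We also prove a hidden-layer estimate that
does constrain the gradient.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Training a neural network is a non-convex problem, and one way to approach it
is to optimize a single layer at a time. The appeal of this approach depends on
how well behaved the subproblems are. They are usually not convex either.
However, Hazan et al.\ \cite{hazan} showed that a weaker property, Strict Local
Quasi-Convexity (SLQC), is enough for normalized gradient descent to reach an
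approximate minimizer.

Sinha et al.\ \cite{dante} built their alternating method, DANTE, on this
property. Their main result is that a one-hidden-layer network with generalized
ReLU activations and realizable labels is layer-wise SLQC. It consists of a
statement on the output layer \cite[Theorems 1 and 3]{dante} and a statement on
the hidden layer \cite[Theorems 4 and 5]{dante}, each proved first for one
output and then for several. We replace these four proofs with two short ones.
Our contributions are the following:

\begin{itemize}
\setlength\itemsep{0em}
\item We derive the output-layer statement from a single scalar inequality
(Theorem~\ref{thm:outer}). There is no cross term to estimate, and the number
of outputs plays no role. The same inequality gives a better constant, valid on
the whole weight space (Corollary~\ref{cor:global}).
\item We prove the hidden-layer statement without computing a gradient
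(Theorem~\ref{thm:inner}). The proof shows that this statement always holds
through the trivial alternative in the definition of SLQC.
\item We show that nothing is lost by arguing in this way: for small tolerances
the hidden layer can fail to be SLQC for every $\kappa$
(Proposition~\ref{prop:fail}). Above a threshold that is optimal up to a factor
depending only on the slopes, our scalar inequality does control the
hidden-layer gradient (Proposition~\ref{prop:hidden}).
\end{itemize}

The whole proof of the main result is in Sections~\ref{pf:outer}
and~\ref{pf:inner}. It uses no outside result and neither of the propositions.
The separate statements of \cite{dante} on noisy labels, the standard ReLU and
the cross-entropy loss are not treated here.

\section{Related Work}
\label{sec:related}

For a non-decreasing $b$-Lipschitz function $\phi$, the inequality
$(\phi(u)-\phi(t))(u-t)\ge(\phi(u)-\phi(t))^2/b$ is a standard tool in the
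study of Generalized Linear Models (GLMs) \cite{kalai,kakade}, and it is
implicit in our argument too. Hazan et al.\ \cite{hazan} introduced SLQC and
established it for the sigmoid GLM. Following them, Sinha et al.\ \cite{dante}
split the displacement $W-V$ from a comparison point $V$ at the minimizer
$W^*$. They bound the first part by the inequality above, and the remaining
cross term by a chain of Cauchy--Schwarz and Lipschitz estimates. For the
hidden layer they add a matrix chain rule and several trace estimates. The
bound on the network output that we use for Theorem~\ref{thm:inner} is one of
the intermediate steps in their proof; our observation is that it suffices by
itself.

Other work studies GLMs through quasar-convexity, which is a lower bound on
$\ip{\nabla f(W)}{W-W^*}$ by a multiple of $f(W)-f(W^*)$. Wang and Wibisono
\cite[Lemma 3]{wang}, building on Foster et al.\ \cite{foster}, prove it for
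the Leaky ReLU. This concerns the single comparison point $V=W^*$, whereas SLQC
concerns a ball. One can pass from the point to the ball with a separate upper
bound on the norm of the gradient; see the reformulation of SLQC by Sypherd et
al.\ \cite[Lemma 1]{sypherd}. We instead treat all $V$ at once, using the
three-point identity familiar from the analysis of gradient methods. The
resulting inequality \eqref{eq:key} has the form that Frei and Gu \cite{frei}
call proxy convexity.

Hidden layers are known to create spurious local minima, even with realizable
labels \cite{safran}. Our example uses a device found in Yun et al.\
\cite{yun}: all hidden units are placed on the same linear piece of the
activation. Freezing the activation pattern at the current weights, as we do
for Proposition~\ref{prop:hidden}, is also an established technique; see, for
instance, Ji and Telgarsky \cite{ji}.

\section{Layer-Wise Local Quasi-Convexity}
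\label{sec:results}

\subsection{Problem Formulation}

We use the Euclidean norm for vectors, and the Frobenius norm and inner product
for matrices. Fix slopes $0<a\le b$. The \emph{generalized ReLU} is
$\phi(z)=g(z)z$, where $g(z)=a$ for $z<0$ and $g(z)=b$ for $z\ge0$. Both
functions act on vectors coordinate by coordinate. Every difference quotient of
$\phi$ lies in $[a,b]$, and a layer with weight matrix $W$ satisfies
\begin{equation}
\label{eq:size}
\|\phi(W^\top x)\|\le b\,\|W^\top x\|\le b\,\|W\|\,\|x\|.
\end{equation}

We work in the idealized setting of \cite{hazan,dante}. The inputs
$x_1,\dots,x_m\in\R^d$ satisfy $\|x_i\|\le1$, and the labels are produced by a
network of the same shape, whose weights carry a star. The error of a single
layer with weights $W\in\R^{d\times d'}$ is
\[
E(W)=\frac1m\sum_{i=1}^m
\bigl\|\phi(W^\top x_i)-\phi(W^{*\top}x_i)\bigr\|^2 .
\]
For a network with one hidden layer, we freeze the outer weights
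$W_2\in\R^{d'\times d''}$, which need not equal $W_2^*$. The error as a
function of the inner weights $W_1\in\R^{d\times d'}$ is
\[
H(W_1)=\frac1m\sum_{i=1}^m
\bigl\|\phi\bigl(W_2^\top\phi(W_1^\top x_i)\bigr)
-\phi\bigl(W_2^{*\top}\phi(W_1^{*\top}x_i)\bigr)\bigr\|^2 .
\]
As in \cite{dante}, $\nabla E$ and $\nabla H$ are computed by the chain rule
with $g$ in place of $\phi'$. The letters $R,R_1,R_2$ denote positive numbers.

\subsection{Background and Preliminaries}

\begin{defn}[\textbf{\textit{SLQC}} \cite{hazan,dante}]
\label{def:slqc}
Let $\epsilon,\kappa>0$. A function $f$ is $(\epsilon,\kappa,Z)$-SLQC in $W$ if
one or both of the following alternatives hold:
\begin{enumerate}
\setlength\itemsep{0em}
\item $f(W)-f(Z)\le\epsilon$;
\item $\nabla f(W)\ne0$, and $\ip{\nabla f(W)}{W-V}\ge0$ whenever
$\|V-Z\|\le\epsilon/\kappa$.
\end{enumerate}
\end{defn}

To verify the second alternative, it is enough to show that the inner product
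is strictly positive for all such $V$, since the gradient then cannot vanish.

\subsection{Networks with No Hidden Layer}

\begin{theorem}[{\cite[Theorems 1 and 3]{dante}}]
\label{thm:outer}
Let $\|W\|,\|W^*\|\le R$. For every $\epsilon>0$, the error $E$ is
$\bigl(\epsilon,\frac{2b^3R}{a},W^*\bigr)$-SLQC in $W$.
\end{theorem}

\begin{proofsketch}
Each pair of a sample and an output neuron contributes one term to
$\ip{\nabla E(W)}{W-V}$. We bound that term below by a difference of two
squares and add up. The details are in Section~\ref{pf:outer}.
\end{proofsketch}

The case $d'=1$ is the GLM. The output layer of a deeper network is the case in
which the $x_i$ are the frozen hidden activations, under the same assumptions
on inputs and labels. We remark that the multi-output proof in \cite{dante}
starts from $E(W)\ge d'\epsilon$, while ours needs only $E(W)>\epsilon$, as
Definition~\ref{def:slqc} requires. It also gives the following stronger
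statement.

\begin{corollary}
\label{cor:global}
For all $W,W^*$ and every $\epsilon>0$, the error $E$ is
$\bigl(\epsilon,\sqrt{b^3\epsilon/a},W^*\bigr)$-SLQC in $W$.
\end{corollary}

\begin{proof}
See Section~\ref{pf:global}.
\end{proof}

The iteration bound for normalized gradient descent in
\cite[Theorem 4.1]{hazan} is proportional to $\kappa^2/\epsilon^2$. The
corollary lowers this quantity from $4b^6R^2/(a^2\epsilon^2)$ to
$b^3/(a\epsilon)$ throughout the relevant range $\epsilon<4b^2R^2$.

\subsection{Networks with One Hidden Layer}

\begin{theorem}[{\cite[Theorems 4 and 5]{dante}}]
\label{thm:inner}
Let $\|W_1\|,\|W_1^*\|\le R_1$ and $\|W_2\|,\|W_2^*\|\le R_2$, and put
\[
\kappa=\left(\frac{a}{4b^5R_2^2R_1}-\frac{R_1}{\epsilon}\right)^{-1}.
\]
For every $\epsilon>0$ for which $\kappa$ is a positive real number, the error
$H$ is $(\epsilon,\kappa,W_1^*)$-SLQC in $W_1$.
\end{theorem}

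\begin{proofsketch}
Positivity of $\kappa$ forces $\epsilon>H(W_1)$. See Section~\ref{pf:inner}.
\end{proofsketch}

We have written out two conditions that \cite{dante} imposes outside its
theorem statements. The statements there read ``for all $\epsilon>0$'', but
$\kappa>0$ is part of the definition of SLQC. The bound $\|W_2\|\le R_2$ on the
frozen layer is assumed at the start of both proofs. Without either one of
these conditions the statement is false.

\begin{proposition}
\label{prop:fail}
\begin{enumerate}
\setlength\itemsep{0em}
\item[(i)] Let $a<b$ and let $R_1,R_2>0$. There is an instance with two
samples, two hidden units and $W_2=W_2^*$ which satisfies the norm bounds of
Theorem~\ref{thm:inner}, and in which
\[
\nabla H(W_1)=0,\qquad H(W_1)-H(W_1^*)>\tfrac18\,b^2(b-a)^2R_1^2R_2^2 .
\]
\item[(ii)] Theorem~\ref{thm:inner} fails if the hypothesis $\|W_2\|\le R_2$ is
removed.
\end{enumerate}
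\end{proposition}

\begin{proof}
See Section~\ref{pf:fail}.
\end{proof}

In (i), both alternatives fail for $\epsilon\le\frac18b^2(b-a)^2R_1^2R_2^2$.
This is so for every $\kappa$, and for any meaning one might give to a ball of
negative radius. For example, take $R_1=R_2=1$ and the slopes $a=0.01$, $b=1$
used in the experiments of \cite{dante}. Then $\kappa$ is positive only for
$\epsilon>400$, the error never exceeds $4$, and SLQC can fail at
$\epsilon=0.12$.

\subsection{Extension to the Hidden-Layer Gradient}

Theorem~\ref{thm:inner} thus carries no information about $\nabla H$. The
inequality behind Theorem~\ref{thm:outer} does provide some, and it needs no
bound on $W_1$.

\begin{proposition}
\label{prop:hidden}
Let $\|W_1^*\|\le R_1$ and $\|W_2\|\le R_2$, and put
\[
\Delta=R_1\bigl((b-a)R_2+b\,\|W_2-W_2^*\|\bigr),\qquad
\rho=\frac{\sqrt{a\epsilon/b^3}-\Delta}{bR_2}.
\]
If $\epsilon>b^3\Delta^2/a$, then $H$ is $(\epsilon,\epsilon/\rho,W_1^*)$-SLQC
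in every $W_1\in\R^{d\times d'}$.
\end{proposition}

\begin{proofsketch}
We freeze the slopes of the hidden units and apply the scalar inequality at the
output neurons. See Section~\ref{pf:hidden}.
\end{proofsketch}

For $W_2=W_2^*$ the threshold is $\frac ba\,b^2(b-a)^2R_1^2R_2^2$. By
Proposition~\ref{prop:fail}(i), it is optimal in this case up to the factor
$8b/a$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:outer}}
\label{pf:outer}

\begin{proof}
Given real numbers $u,t,v$, write $\phi(u)-\phi(t)=s(u-t)$ with $s\in[a,b]$.
Then
\begin{align}
2g(u)\bigl(\phi(u)-\phi(t)\bigr)(u-v)
&=g(u)s\,\bigl[(u-t)^2+(u-v)^2-(v-t)^2\bigr]\notag\\
&\ge\frac ab\bigl(\phi(u)-\phi(t)\bigr)^2-b^2(v-t)^2,
\label{eq:scalar}
\end{align}
because $\frac ab s^2\le g(u)s\le b^2$. Take $u,t,v$ to be the $j$th
coordinates of $W^\top x_i$, $W^{*\top}x_i$, $V^\top x_i$, sum over $j$ and
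average over $i$. The left side becomes $\ip{\nabla E(W)}{W-V}$ by the chain
rule. Since $\|x_i\|\le1$, we get
\begin{equation}
\label{eq:key}
\ip{\nabla E(W)}{W-V}\ \ge\ \frac ab\,E(W)-b^2\|V-W^*\|^2 .
\end{equation}
If the first alternative fails, then $\epsilon<E(W)\le(2bR)^2$ by
\eqref{eq:size}. Hence, for $\|V-W^*\|\le\epsilon/\kappa=a\epsilon/(2b^3R)$,
\[
b^2\|V-W^*\|^2\le\frac{a^2}{b^2}\cdot\frac{\epsilon^2}{(2bR)^2}
\le\frac ab\,\epsilon<\frac ab\,E(W).
\]
So the inner product in \eqref{eq:key} is strictly positive, and the second
alternative holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:inner}}
\label{pf:inner}

\begin{proof}
The condition $\kappa>0$ says that $\epsilon>4b^5R_1^2R_2^2/a$. By
\eqref{eq:size}, applied twice, every prediction and every label has norm at
most $b^2R_1R_2$. Therefore
\[
H(W_1)-H(W_1^*)\le H(W_1)\le(2b^2R_1R_2)^2\le\frac{4b^5R_1^2R_2^2}{a}<\epsilon ,
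\]
and the first alternative holds.
\end{proof}

This completes the proof of the main result. The remaining subsections prove
the complementary statements.

\subsection{Proof of Corollary \ref{cor:global}}
\label{pf:global}

\begin{proof}
Inequality \eqref{eq:key} was derived without any bound on the weights. For
$\|V-W^*\|\le\epsilon/\kappa=\sqrt{a\epsilon/b^3}$, its right side is at least
$\frac ab(E(W)-\epsilon)$. This is positive unless the first alternative holds.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fail}}
\label{pf:fail}

\begin{proof}
(i) Take $d=d''=1$, $d'=2$, the inputs $x_1=1$ and $x_2=-1$, and
\[
W_1^*=\frac{R_1}{\sqrt2}\,(1,-1),\qquad
W_2=W_2^*=\frac{R_2}{\sqrt2}\,(1,1)^\top .
\]
Both labels equal $y=\frac12b(b-a)R_1R_2>0$, and $H(W_1^*)=0$. Consider
$W_1=(p,q)$ with $p,q>0$, and put $\tau=R_2(p+q)/\sqrt2>0$. The two predictions
are $b^2\tau$ and $-a^2\tau$. On this open quadrant, therefore,
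\[
H(W_1)=\tfrac12(b^2\tau-y)^2+\tfrac12(a^2\tau+y)^2
>\tfrac12y^2=\tfrac18b^2(b-a)^2R_1^2R_2^2 .
\]
The derivative in $\tau$ vanishes at $\tau_0=y(b^2-a^2)/(a^4+b^4)$, and
$0<\tau_0<y/b^2<R_1R_2$. The point $p=q=\tau_0/(\sqrt2R_2)$ is thus stationary,
and its norm is $\tau_0/R_2<R_1$.

(ii) Let $a=b=1$ and $m=d=d'=d''=1$. Take $x_1=W_1^*=W_2^*=R_1=R_2=1$ and
$W_2=5$, so that $H(w)=(5w-1)^2$. For $\epsilon=16$ we have $\kappa=16/3$ and
$\epsilon/\kappa=3$. At $w=-1$ the first alternative fails, since
$H(-1)-H(1)=20$. The second fails at $V=-2$, since $|V-1|=3$ and
$H'(-1)(-1-V)=-60$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hidden}}
\label{pf:hidden}

\begin{proof}
The hypothesis on $\epsilon$ gives $\rho>0$. Let $\|V-W_1^*\|\le\rho$. Let
$D_i$ and $D_i^*$ be the diagonal matrices with diagonals $g(W_1^\top x_i)$ and
$g(W_1^{*\top}x_i)$, and put
\[
u_i=W_2^\top D_iW_1^\top x_i,\qquad
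t_i=W_2^{*\top}D_i^*W_1^{*\top}x_i,\qquad
v_i=W_2^\top D_iV^\top x_i .
\]
The prediction on $x_i$ is $\phi(u_i)$ and the label is $\phi(t_i)$. Moreover,
\[
v_i-t_i=W_2^\top D_i(V-W_1^*)^\top x_i
+\bigl[W_2^\top(D_i-D_i^*)+(W_2-W_2^*)^\top D_i^*\bigr]W_1^{*\top}x_i .
\]
The operator norms of $D_i$ and $D_i^*$ are at most $b$, and that of
$D_i-D_i^*$ is at most $b-a$. Hence
$\|v_i-t_i\|\le bR_2\rho+\Delta=\sqrt{a\epsilon/b^3}$, and
\begin{align*}
\ip{\nabla H(W_1)}{W_1-V}
&=\frac1m\sum_{i,j}2g(u_{ij})\bigl(\phi(u_{ij})-\phi(t_{ij})\bigr)(u_{ij}-v_{ij})
\tag{Step 1}\\
&\ge\frac ab\,H(W_1)-\frac{b^2}{m}\sum_i\|v_i-t_i\|^2 \tag{Step 2}\\
&\ge\frac ab\bigl(H(W_1)-\epsilon\bigr).
\end{align*}
Step 1 is the chain rule, and Step 2 is \eqref{eq:scalar}. If the first
alternative fails, then $H(W_1)>\epsilon+H(W_1^*)\ge\epsilon$, so the inner
product is strictly positive.
\end{proof}

\section{Conclusion and Future Work}
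\label{sec:conclusion}

The layer-wise SLQC result of \cite{dante} follows from the scalar inequality
\eqref{eq:scalar} and the size bound \eqref{eq:size}. The short proof also
shows how much the two halves of the result differ. An output layer with
realizable labels is SLQC everywhere and at every tolerance. The hidden-layer
statement holds only because its tolerance is large, and at small tolerances it
is obstructed by spurious stationary points. This is a limitation of the
worst-case theory and does not contradict the experiments in \cite{dante}.

\subsection*{Future Work and Extensions}
It would be interesting to close the gap of $8b/a$ between
Propositions~\ref{prop:fail} and~\ref{prop:hidden}. By
Proposition~\ref{prop:fail}, a hidden-layer guarantee at small tolerances will
need further assumptions, for example on the data, the width or the
initialization.

\end{document}
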